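# OPTIMAL DISCREPANCY GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherstov (2008) used halfspace matrices to give an explicit function with discrepancy $\Omega(n^{-4})$ under all product distributions and $O(\sqrt n\,2^{-n/4})$ under some other distribution, where $n$ is the length of the shorter input. We give an explicit function for which these quantities are $n^{-O(1)}$ and $O(2^{-n/2})$. Up to a constant factor, no function has smaller discrepancy.

We also determine the trade-off between the two quantities. Among functions with discrepancy at least $\gamma$ under all product distributions, the least general discrepancy is $\Theta(2^{-n/2+\Theta(\gamma^2n)})$. We attain this bound explicitly for constant and slowly vanishing $\gamma$. For all other $\gamma$, we attain it explicitly with $\gamma^2$ replaced by $\gamma^{\Omega(1)}$.

Lastly, we show that halfspace matrices cannot give such gaps. Up to polynomial factors, their least discrepancy lies between $2^{-0.424n}$ and $2^{-n/3}$.

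**Keywords.** Discrepancy, product distributions, communication complexity, margin complexity, explicit constructions.

**Subject classification.** 68Q11, 68Q17.

## 1. Introduction

The *discrepancy* of a function $f:X\times Y\to\{-1,1\}$ under a distribution $\lambda$ on $X\times Y$ is
$$\operatorname{disc}_\lambda(f)=\max_{X'\subseteq X,\ Y'\subseteq Y}\Bigl|\sum_{x\in X'}\sum_{y\in Y'}\lambda(x,y)f(x,y)\Bigr|.$$
Write $\operatorname{disc}(f)$ for its minimum over all distributions and $\operatorname{disc}^\times(f)$ for its minimum over product distributions. We study how far apart these two minima can be, and whether the extremes are reached by *explicit* functions, meaning those computable in deterministic polynomial time.

### 1.1. Communication complexity.

Small discrepancy certifies that a function is hard even for protocols with tiny advantage. The gap between $\operatorname{disc}^\times$ and $\operatorname{disc}$ measures what this method loses when it is confined to product distributions. If $X=\{-1,1\}^n$, then
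$$\operatorname{disc}(f)\geqslant \tfrac16\,2^{-n/2}\tag{1.1}$$
for every $Y$ and every $f$; see Lemma 2.1.

The first exponential gap is the main theorem of Sherstov (2008). It gives an explicit function on $\{-1,1\}^n\times\{-1,1\}^{n^2}$ with $\operatorname{disc}^\times(f)=\Omega(n^{-4})$ and $\operatorname{disc}(f)=O(\sqrt n\,2^{-n/4})$. Later explicit constructions achieve discrepancy $2^{-\Omega(n)}$ with inputs of equal length. These include the matrices of sign-rank $n+1$ of Sherstov (2021) and those of sign-rank $3$ of Hatami, Hosseini & Lovett (2022). The latter have $\operatorname{disc}^\times=\Omega(1)$. For the related gap in distributional complexity, projective planes give an explicit example (Alon, Moran & Yehudayoff 2017).

The strongest earlier discrepancy gap that we know of is nonexplicit. For each fixed $\epsilon>0$, Sherstov (2010) proved that some function has $\operatorname{disc}^\times(f)=\Omega_\epsilon(1)$ and $\operatorname{disc}(f)=O(2^{-(1/2-\epsilon)n})$.

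Our first result reaches the limit (1.1) with an explicit function.

**THEOREM 1.1 (Maximal discrepancy gap).** *There is an explicit function $f:\{-1,1\}^n\times\{-1,1\}^{4n+4}\to\{-1,1\}$ with*
$$\operatorname{disc}^\times(f)\geqslant n^{-O(1)},\qquad \operatorname{disc}(f)\leqslant 6\cdot 2^{-n/2}.$$

Our second result determines how close one can come to (1.1) for each value of $\operatorname{disc}^\times$.

**THEOREM 1.2 (Optimal trade-off).** *Let $n\geqslant1$ and $0<\gamma\leqslant1$.*

*(a) Every $f:\{-1,1\}^n\times Y\to\{-1,1\}$ with $\operatorname{disc}^\times(f)\geqslant\gamma$ satisfies*
$$\operatorname{disc}(f)\geqslant\tfrac1{64}\,2^{-n/2+\gamma^2n/8}.$$

*(b) Some $f:\{-1,1\}^n\times\{-1,1\}^n\to\{-1,1\}$ with $\operatorname{disc}^\times(f)\geqslant\gamma$ satisfies*
$$\operatorname{disc}(f)\leqslant256\cdot2^{-n/2+1000\gamma^2n}.$$

Thus discrepancy $O(2^{-n/2})$ is compatible with $\operatorname{disc}^\times\geqslant\gamma$ exactly when $\gamma=O(1/\sqrt n)$. Also, the $\epsilon$ in the theorem of Sherstov (2010) cannot be removed, and the best possible value of its constant $\Omega_\epsilon(1)$ is $\Theta(\sqrt\epsilon)$.

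Part (b) is proved by the probabilistic method. The next theorem is its explicit counterpart. All implied constants are absolute, and the running time is polynomial in $n$ uniformly in $s$.

**THEOREM 1.3 (Explicit trade-off).** *Let $2\leqslant s\leqslant n$ be integers.*

*(a) If $s\leqslant(\log n)^{1/17}$, there is an explicit $f:\{-1,1\}^n\times\{-1,1\}^n\to\{-1,1\}$ with*
$$\operatorname{disc}^\times(f)\geqslant\frac1{32\sqrt s},\qquad\operatorname{disc}(f)=O(2^{-n/2+2n/s}).$$

*(b) For every $s$, there is an explicit $f:\{-1,1\}^n\times\{-1,1\}^{8n}\to\{-1,1\}$ with*
$$\operatorname{disc}^\times(f)\geqslant s^{-O(1)},\qquad\operatorname{disc}(f)=O(2^{-n/2+2n/s}).$$

By Theorem 1.2, part (a) is optimal up to the constant multiplying $n/s$. It makes the gap of Sherstov (2010) explicit, with the right dependence on $\epsilon$.

In Theorems 1.1 and 1.3(b), the bound on $\operatorname{disc}^\times$ is optimal only up to a polynomial. Its exponent is inherited from a two-source extractor, and we do not claim that it is at most $4$. We leave open an explicit function with $\operatorname{disc}^\times=\Omega(n^{-1/2})$ and $\operatorname{disc}=O(2^{-n/2})$.

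### 1.2. Complexity of sign matrices.

The two discrepancies correspond to two measures from learning theory, the statistical-query dimension $\operatorname{sq}(A)$ and the margin complexity $\operatorname{mc}(A)$. Sherstov (2008, Thm. 7.1) and Linial & Shraibman (2009) proved, respectively, that
$$\operatorname{sq}(A)<2\operatorname{disc}^\times(A)^{-2},\qquad \operatorname{mc}(A)\leqslant\operatorname{disc}(A)^{-1}\leqslant8\operatorname{mc}(A).\tag{1.2}$$
A matrix with $N$ rows has $\operatorname{mc}(A)\leqslant\sqrt N$. By Theorem 1.1 and (1.2), this trivial bound can be tight even when the statistical-query dimension is small.

**COROLLARY 1.4 (SQ dimension vs. margin).** *For $N=2^n$, there is an explicit $A\in\{-1,1\}^{N\times16N^4}$ with $\operatorname{sq}(A)=(\log N)^{O(1)}$ and $\operatorname{mc}(A)\geqslant\sqrt N/48$.*

The function of Sherstov (2008) is a submatrix, with repetitions, of the matrix $\mathrm{HS}_n=[h(x)]_{x,h}$, where $x\in\{-1,1\}^n$ and $h$ ranges over all halfspaces. Our last result shows that within this family the exponent $1/4$ can be raised, but not to $1/2$.

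**THEOREM 1.5 (Discrepancy of halfspace matrices).**
$$n^{-O(1)}(1+\sqrt2)^{-n/3}\ \leqslant\ \operatorname{disc}(\mathrm{HS}_n)\ \leqslant\ O(\sqrt n\,2^{-n/3}).$$

Here $(1+\sqrt2)^{1/3}<2^{0.424}$.

### 1.3. Our techniques.

The functions in Theorems 1.1–1.3 equal $+1$ outside a *thin* set, one that fills at most a third of every $K\times K$ submatrix. This alone forces $\operatorname{disc}^\times=\Omega(K^{-1/2})$. The use of matrices without dense small submatrices comes from Sherstov (2010) and Ben-David, Eiron & Simon (2003). The main difficulty is to exhibit a large thin set together with signs on it that have nearly minimal spectral norm. We do so in two ways.

The first starts from the extractors of Li (2023) and Li & Zhong (2024). These yield thin sets but no useful spectral bound. We impose the extractor condition separately on two halves of the column index. Inner products of rows then become bilinear forms in the two halves, and an inner-product sign makes them small whatever the extractor is. The codes of Parvaresh & Vardy (2005), analyzed as by Guruswami, Umans & Vadhan (2009), extend this to a trade-off.

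The second uses the zero set of a generic polynomial, in the spirit of Blagojević, Bukh & Karasev (2013). The coefficients are made explicit by the dimension argument of Shoup & Smolensky (1997). Verbeken (2026) chooses coefficients similarly in constructing Ramsey graphs. We then give one signing that works on every zero set of low degree.

**Organization.** Section 2 collects the tools. Section 3 proves the optimal trade-off, and Section 4 constructs the maximal gap. Section 5 makes the trade-off explicit. Section 6 treats halfspace matrices.

## 2. Preliminaries

Logarithms are to base $2$. We identify $\{-1,1\}^n$ with $\{0,1\}^n$, or with another set of size $2^n$, as convenient. Repeating rows or columns changes neither $\operatorname{disc}$ nor $\operatorname{disc}^\times$, so inputs may be padded with unused bits. A distribution or random variable is *$K$-spread* if no value has probability above $1/K$. The spectral norm of a matrix is written $\|\cdot\|$.

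### 2.1. Discrepancy.

We use two standard estimates.

**LEMMA 2.1.** *For all $f$ and $\lambda$,*
$$\operatorname{disc}_\lambda(f)\geqslant\frac1{4\sqrt2}\sum_y\Bigl(\sum_x\lambda(x,y)^2\Bigr)^{1/2}.$$

**PROOF.** For independent uniform signs $\alpha_x$, Khintchine's inequality (Szarek 1976) states that $\mathbf E|\sum_x\alpha_xa_x|\geqslant\|a\|_2/\sqrt2$. Apply it to each column of $[\lambda(x,y)f(x,y)]$. It follows that for some signs $\alpha_x,\beta_y$,
$$\sum_{x,y}\alpha_x\beta_y\lambda(x,y)f(x,y)\geqslant\frac1{\sqrt2}\sum_y\|\lambda(\cdot,y)\|_2.$$
The left side is a signed sum over four rectangles. □

Inequality (1.1) follows by Cauchy–Schwarz.

**LEMMA 2.2.** *Let $\Psi\in\{-1,0,1\}^{X\times Y}$ have support $S\neq\varnothing$. If $f$ agrees with $\Psi$ on $S$, then*
$$\operatorname{disc}(f)\leqslant\|\Psi\|\sqrt{|X||Y|}\,/\,|S|.$$

**PROOF.** Take $\lambda$ uniform on $S$. The sum of $\Psi$ over $X'\times Y'$ is at most $\|\Psi\|\sqrt{|X'||Y'|}$ in absolute value. □

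The *completion* of $\Psi$ is the function obtained by replacing its zeros with $+1$.

### 2.2. Packings and extractors.

**THEOREM 2.3 (Haussler 1995).** *Let $d\geqslant1$ and $0<\epsilon\leqslant1$. If $V\subseteq\{-1,1\}^N$ has VC dimension at most $d$ and pairwise Hamming distances at least $\epsilon N$, then $|V|\leqslant e(d+1)(2e/\epsilon)^d\leqslant(30/\epsilon)^d$.*

The next result is the non-malleable form of the extractor of Li (2023).

**THEOREM 2.4 (Li & Zhong 2024).** *For every constant $\epsilon>0$ there are a constant $c'$ and explicit functions $\operatorname{nm}:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$ with the following property. Let $U,V$ be independent and $m^{c'}$-spread, and let $\alpha,\beta:\{0,1\}^m\to\{0,1\}^m$ have no fixed points. Then $(\operatorname{nm}(U,V),\operatorname{nm}(\alpha(U),\beta(V)))$ is within statistical distance $\epsilon$ of $(\sigma,\operatorname{nm}(\alpha(U),\beta(V)))$, where $\sigma$ is an independent uniform bit.*

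**COROLLARY 2.5.** *There are a constant $c\geqslant1$ and explicit functions $E:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}^2$, for $m\geqslant2$, such that $E(U,V)$ takes each value with probability at most $0.26$ whenever $U,V$ are independent and $m^c$-spread.*

**PROOF.** Take $\epsilon=0.005$ and $E(u,v)=(\operatorname{nm}(u0,v0),\operatorname{nm}(u1,v1))$. Let $\alpha$ and $\beta$ flip the last bit. Applied to $(U0,V0)$, Theorem 2.4 replaces the first output bit by an independent uniform bit at cost $\epsilon$. Applied to $(U1,V1)$, it shows that the second bit is $\epsilon$-close to uniform. So $E(U,V)$ is $0.01$-close to uniform. □

The letter $c$ denotes this constant from now on.

### 2.3. Finite fields.

For $q$ a power of $2$, let $\chi(z)=(-1)^{\operatorname{Tr}z}$ be the canonical additive character of $\mathbb F_q$. Irreducible polynomials of degree $k$ over $\mathbb F_q$ can be found deterministically in time polynomial in $k$ and $\log q$ (Shoup 1990).

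**THEOREM 2.6 (Deligne 1974, Thm. 8.4).** *Let $q$ be a power of $2$, and let $P\in\mathbb F_q[z_1,\dots,z_v]$ have odd degree $d$. Suppose that the partial derivatives of the degree-$d$ part of $P$ have no common zero over $\overline{\mathbb F}_q$ other than the origin. Then*
$$\Bigl|\sum_{z\in\mathbb F_q^v}\chi(P(z))\Bigr|\leqslant(d-1)^vq^{v/2}.$$

## 3. The optimal trade-off

This section proves Theorem 1.2. We begin with the property behind all of our lower bounds on $\operatorname{disc}^\times$.

**DEFINITION 3.1 (Thin sets).** Let $K\geqslant1$. A set $S\subseteq X\times Y$ is *$K$-thin* if $(\mu\times\nu)(S)\leqslant1/3$ for all $K$-spread distributions $\mu$ on $X$ and $\nu$ on $Y$.

For integer $K$, every $K$-spread distribution is a mixture of uniform distributions on $K$-element sets. It then suffices to check that each $K\times K$ rectangle contains at most $K^2/3$ points of $S$.

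**LEMMA 3.2 (Product distributions).** *If $f=+1$ outside a $K$-thin set, then $\operatorname{disc}^\times(f)\geqslant1/(12\sqrt K)$.*

**PROOF.** Fix $\mu\times\nu$. Call a row or column *heavy* if its probability exceeds $1/(2K)$, and *light* otherwise. If the heavy rows have total mass at least $1/2$, then $\|\mu\|_2^2\geqslant1/(4K)$. Lemma 2.1 then gives discrepancy at least $1/(8\sqrt{2K})$, which suffices. The same applies to columns.

Otherwise the light rows and light columns form a rectangle of mass at least $1/4$. Conditioned on it, both marginals are $K$-spread, so $f$ has conditional mean at least $1/3$. This rectangle has discrepancy at least $1/12$. □

**PROOF (of Theorem 1.2(a)).** Put $N=2^n$ and view the columns of $f$ as vectors in $\{-1,1\}^N$. Suppose that they shatter a set of $v$ rows. Take $\mu$ uniform on these rows and $\nu$ uniform on $2^v$ columns that realize all sign patterns. The mean absolute value of a sum of at most $v$ independent signs is at most $\sqrt v$, so $\operatorname{disc}_{\mu\times\nu}(f)\leqslant1/\sqrt v$. Hence the VC dimension is at most $d=\lfloor\gamma^{-2}\rfloor$.

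Let $\epsilon=30N^{-1/(4d)}$. There are at most $N^{1/4}$ *centers* among the columns such that every column is within distance $\epsilon N$ of a center. For $\epsilon\leqslant1$, take a maximal separated set and use Theorem 2.3. For $\epsilon>1$, one center suffices. Let $g$ be obtained from $f$ by replacing each column with a nearest center.

Fix any $\lambda$ and put $\delta=\operatorname{disc}_\lambda(f)$. The matrix $g$ is partitioned into at most $2N^{1/4}$ monochromatic rectangles, so $\mathbf E_\lambda[fg]\leqslant2N^{1/4}\delta$. By Cauchy–Schwarz and Lemma 2.1,
$$\mathbf P_\lambda[f\ne g]\leqslant\sqrt{\epsilon N}\sum_y\|\lambda(\cdot,y)\|_2\leqslant4\sqrt{2\epsilon N}\,\delta.$$
Therefore
$$1=\mathbf E_\lambda[fg]+2\,\mathbf P_\lambda[f\neq g]\leqslant\bigl(2N^{1/4}+8\sqrt{60}\,N^{1/2-1/(8d)}\bigr)\delta\leqslant64N^{1/2-1/(8d)}\delta.$$
Since $1/d\geqslant\gamma^2$, the claim follows. □

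**PROOF (of Theorem 1.2(b)).** Let $N=2^n$ and $K=\lfloor1/(144\gamma^2)\rfloor$. If $n<8$ or $K<12$, the claimed upper bound exceeds $1$ and a constant function works.

Otherwise put $p=2^{-6-6n/K}$. Choose the entries of an $N\times N$ matrix $\Psi$ independently, equal to $+1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Let $S$ be the support. There are three bad events.

- $S$ is not $K$-thin. By a union bound, this has probability at most $N^{2K}2^{K^2}p^{K^2/3}=2^{-K^2}$.
- Some rectangle has $\Psi$-sum above $2N^{3/2}$ in absolute value. By Hoeffding's inequality, this has probability at most $4^N\cdot2e^{-2N}$.
- $|S|<pN^2/2$. By Chebyshev's inequality, this has probability at most $4/(pN^2)\leqslant1/16$.

Fix $\Psi$ avoiding all three, and let $f$ be its completion. Lemma 3.2 gives $\operatorname{disc}^\times(f)\geqslant\gamma$. Under the uniform distribution on $S$, the discrepancy is at most $4/(p\sqrt N)=256\cdot2^{-n/2+6n/K}$. Finally, $K\geqslant12$ implies $K\geqslant1/(156\gamma^2)$, so $6/K\leqslant1000\gamma^2$. □

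## 4. Maximal discrepancy gap

We describe the construction for a general list-recoverable code, since Section 5 needs it in that form. For Theorem 1.1, the code is the identity map. Fix $\eta=1/250$.

**DEFINITION 4.1 (List size).** Let $m\geqslant2$ and $\Lambda\geqslant1$. A map $C=(C_1,\dots,C_L):\{0,1\}^{2n}\to(\{0,1\}^m)^L$ has *list size* $\Lambda$ if the following holds. For all sets $T_1,\dots,T_L\subseteq\{0,1\}^m$ of size at most $m^c/\eta$, at most $\Lambda$ strings $u$ satisfy $C_i(u)\in T_i$ for $\eta L/2$ or more indices $i$.

Let $C$ be such a map, and let $N=2^n$. For $x\in\mathbb F_N$ and $u\in\mathbb F_N^2$, define the *color*
$$\operatorname{col}(x,u)=\bigl(E(C_i(x),C_i(u))\bigr)_{i=1}^L\in(\{0,1\}^2)^L,$$
where $x$ is padded with zeros to $2n$ bits.

The rows of our matrix are the elements $x\in\mathbb F_N$. The columns are the tuples $y=(u,v,a,b)$, where $u,v\in\mathbb F_N^2$ and $a,b\in(\{0,1\}^2)^L$. A column index thus has $4n+4L$ bits. Define
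$$S=\{(x,y):\operatorname{col}(x,u)=a,\ \operatorname{col}(x,v)=b\},$$
$$\Psi(x,y)=\mathbf 1_S(x,y)\,\chi\bigl(x(u_1v_1+u_2v_2)\bigr),$$
and let $f_C$ be the completion of $\Psi$. It is explicit whenever $C$ is.

**LEMMA 4.2 (Non-product distribution).** $\operatorname{disc}(f_C)\leqslant\sqrt2\cdot4^L\cdot2^{-n/2}$.

**PROOF.** For rows $x,x'$, let $t(u)\in\{0,1\}$ indicate that $\operatorname{col}(x,u)=\operatorname{col}(x',u)$. Summing over $a$ and $b$ first gives
$$(\Psi\Psi^{\mathsf T})_{x,x'}=\sum_{u,v}t(u)\,t(v)\,\chi\bigl((x+x')(u_1v_1+u_2v_2)\bigr).$$
For $x=x'$, this equals $N^4$. For $x\ne x'$, the character values form a Hadamard matrix of order $N^2$, whose norm is $N$. The sum is then at most $N\|t\|_2^2\leqslant N^3$ in absolute value.

Bounding $\|\Psi\Psi^{\mathsf T}\|$ by its largest absolute row sum yields $\|\Psi\|^2\leqslant2N^4$. Now apply Lemma 2.2 with $|X|=N$, $|Y|=16^LN^4$, and $|S|=N^5$. □

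**LEMMA 4.3 (Product distributions).** $\operatorname{disc}^\times(f_C)=\Omega(1/\Lambda)$.

**PROOF.** Put $K=2\Lambda/\eta$. By Lemma 3.2, it suffices to show that $S$ is $(K^2/\eta)$-thin. Let $x$ and $y=(u,v,a,b)$ be independent and $(K^2/\eta)$-spread. Call a value of $u$ heavy if its marginal probability exceeds $1/K$, and light otherwise. Do the same for $v$. Consider three events, which depend only on $y$ and partition the space:
$$\mathcal B_0:\ u,v\text{ heavy};\qquad\mathcal B_1:\ u\text{ light};\qquad\mathcal B_2:\ u\text{ heavy},\ v\text{ light}.$$

There are at most $K^2$ heavy pairs $(u,v)$. Given $x,u,v$, only one pair $(a,b)$ puts $(x,y)$ in $S$. Thus
$$\mathbf P[\mathcal B_0,\ (x,y)\in S]\leqslant\eta.\tag{4.1}$$

We claim next that
$$\mathbf P[\mathcal B_1,\ \operatorname{col}(x,u)=a]\leqslant0.26\,\mathbf P[\mathcal B_1]+6\eta.\tag{4.2}$$
Let $T_i$ be the set of values that $C_i(x)$ takes with probability above $\eta/m^c$. Define $T_i'$ in the same way for $C_i(u)$. Each set has size at most $m^c/\eta$. Every value of $x$, and every light value of $u$, has probability at most $1/K$. So by Definition 4.1, each of
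$$\mathbf P[C_i(x)\in T_i]\qquad\text{and}\qquad\mathbf P[\mathcal B_1,\ C_i(u)\in T_i']$$
has average at most $\Lambda/K+\eta/2=\eta$ over $i$. Fix $i$ for which their sum is at most $2\eta$.

Let $\mathcal A$ be the event $C_i(x)\notin T_i$. Its probability exceeds $\eta$, so $C_i(x)$ is $m^c$-spread given $\mathcal A$. For $\beta\in\{0,1\}^2$, let $\mathcal D_\beta$ be the event that $\mathcal B_1$ holds, $C_i(u)\notin T_i'$, and $a_i=\beta$. If $\mathbf P[\mathcal D_\beta]\geqslant\eta$, then $C_i(u)$ is $m^c$-spread given $\mathcal D_\beta$. Conditioning on $\mathcal A$ and $\mathcal D_\beta$ keeps $x$ and $y$ independent, so Corollary 2.5 applies. Whether or not $\mathbf P[\mathcal D_\beta]\geqslant\eta$, we obtain
$$\mathbf P[\mathcal A,\ \mathcal D_\beta,\ E(C_i(x),C_i(u))=\beta]\leqslant0.26\,\mathbf P[\mathcal D_\beta]+\eta.$$
Summing over the four values of $\beta$ and adding the excluded mass $2\eta$ proves (4.2).

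The same argument, with $(v,b)$ in place of $(u,a)$, proves the analogue of (4.2) for $\mathcal B_2$. Together with (4.1), this gives
$$\mathbf P[(x,y)\in S]\leqslant0.26+13\eta<1/3.\qquad\square$$

**THEOREM 1.1 (Restated).** *There is an explicit $f:\{-1,1\}^n\times\{-1,1\}^{4n+4}\to\{-1,1\}$ with $\operatorname{disc}^\times(f)\geqslant n^{-O(1)}$ and $\operatorname{disc}(f)\leqslant6\cdot2^{-n/2}$.*

**PROOF.** Let $C$ be the identity map, so that $L=1$ and $m=2n$. Its list size is $(2n)^c/\eta$. Apply Lemmas 4.2 and 4.3. □

## 5. Explicit trade-off

We prove Theorem 1.3(a) by an algebraic construction that uses no extractors. We then combine it with Section 4 to cover all $s$.

### 5.1. A thin hypersurface.

Let $2\leqslant s\leqslant(\log n)^{1/17}$, and set
$$K=7s,\qquad R=s^2K^6,\qquad B=R^{2R},\qquad m=\lfloor n/s\rfloor,\qquad q=2^m.$$
Since $\log(B^R)=O(s^{16}\log s)=o(\log n)$, we have
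$$m\geqslant B^R\tag{5.1}$$
for all $n$ above an absolute constant. For smaller $n$, a constant function satisfies Theorem 1.3(a). We therefore assume (5.1).

Write $\mathbb F_q=\mathbb F_2(\tau)$, so that $1,\tau,\dots,\tau^{m-1}$ are linearly independent over $\mathbb F_2$. For $x\in\mathbb F_q^s$, define
$$\phi(x)=\Bigl(\Bigl(\sum_{k=1}^s\tau^{ak}x_k\Bigr)^j\Bigr)_{0\leqslant a<sK^2,\ 0\leqslant j<K}.$$

Any $K$ distinct points have linearly independent images under $\phi$. Indeed, for $x\ne x'$ the polynomial $\sum_k(x_k-x'_k)Z^k$ has at most $s$ roots. Since $s\binom K2<sK^2$, some $a$ makes the inner sums distinct on all $K$ points. The coordinates with this $a$ form a nonsingular Vandermonde matrix.

Let $\Phi(x,y)=\phi(x)\otimes\phi(y)\in\mathbb F_q^R$ and $\xi_i=\tau^{B^{i-1}}$ for $i=1,\dots,R$. Define
$$G(x,y)=\sum_{k=1}^s\bigl(x_k^{2K-1}+y_k^{2K-1}\bigr)+\sum_{i=1}^R\xi_i\Phi_i(x,y),$$
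and let $S\subseteq\mathbb F_q^s\times\mathbb F_q^s$ be the zero set of $G$.

**LEMMA 5.1 (Thinness).** *$S$ is $K$-thin.*

**PROOF.** Put $z=2sK+2\leqslant K^2/3$. Suppose that some $K\times K$ rectangle contains $z$ points of $S$. The $K^2$ vectors $\Phi(x,y)$ on this rectangle are linearly independent, being tensor products of two independent families. So the $z$ equations $G(x,y)=0$ form a linear system of rank $z$ in $\xi_1,\dots,\xi_R$. Choose a nonzero $z\times z$ minor $D$, with column set $J$.

Call the following field elements *parameters*: $\tau$, the $2sK$ coordinates of the rows and columns of the rectangle, and the $\xi_i$ with $i\notin J$. There are $1+2sK+R-z=R-1$ of them. Each coefficient and each right-hand side of the system is a polynomial over $\mathbb F_2$ of degree at most $2s^2K^3$ in the parameters. By Cramer's rule, each of
$$D,\ D\xi_1,\ \dots,\ D\xi_R\tag{5.2}$$
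is such a polynomial of degree at most $2zs^2K^3+1\leqslant R$.

For $0\leqslant e_1,\dots,e_R<B$, the element $D^{R(B-1)}\prod_i\xi_i^{e_i}$ is a product of $R(B-1)$ factors from (5.2). It therefore has degree less than $R^2B$ in the parameters. Counting monomials, all these elements lie in an $\mathbb F_2$-subspace of dimension at most
$$(R^2B)^{R-1}<B^R.$$
However, the products $\prod_i\xi_i^{e_i}$ are exactly $1,\tau,\dots,\tau^{B^R-1}$, which are independent by (5.1). Since $D\ne0$, this is a contradiction. □

**LEMMA 5.2 (Density).** $|S|\geqslant q^{2s-1}/2$.

**PROOF.** Each $\Phi_i$ has degree at most $2K-2$ in $x,y$. So for $b\ne0$, the leading form of $bG$ is $b\sum_k(x_k^{2K-1}+y_k^{2K-1})$, and Theorem 2.6 applies. Thus
$$|S|=\frac1q\sum_{b\in\mathbb F_q}\sum_{x,y}\chi(bG(x,y))\geqslant q^{2s-1}-(2K)^{2s}q^s.$$
This suffices because $s\geqslant2$ and, by (5.1), $q\geqslant2(2K)^{2s}$. □

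### 5.2. A signing for every low-degree hypersurface.

**LEMMA 5.3 (Robust spectral bound).** *Let $d=2^r+1$ with $r\geqslant1$, and let $F(x,y)=\sum_{i=1}^s(x_i+y_i)^d$. For every polynomial $P(x,y)$ over $\mathbb F_q$ of degree less than $d$, the matrix $M=[\chi(F(x,y)+P(x,y))]_{x,y\in\mathbb F_q^s}$ satisfies*
$$\|M\|\leqslant(d-1)^sq^{s/2}.$$

**PROOF.** For $k\geqslant2$, expand $\operatorname{tr}(MM^{\mathsf T})^k$ as a character sum over closed walks $z_0,\dots,z_{2k-1}\in\mathbb F_q^s$. Fix $z_0$ and $z_{2k-1}$. In the remaining $(2k-2)s$ variables, the degree-$d$ part of the phase is
$$\sum_{j=0}^{2k-2}F(z_j,z_{j+1}),\qquad\text{with }z_0\text{ and }z_{2k-1}\text{ replaced by }0.$$
In characteristic $2$, its derivative with respect to $z_{j,i}$ is
$$(z_{j-1,i}+z_{j,i})^{2^r}+(z_{j,i}+z_{j+1,i})^{2^r}=(z_{j-1,i}+z_{j+1,i})^{2^r}.$$
If all these derivatives vanish, then $z_{j-1}=z_{j+1}$ for $1\leqslant j\leqslant2k-2$. The even-indexed vectors then equal $z_0=0$, and the odd-indexed ones equal $z_{2k-1}=0$. So Theorem 2.6 applies, and summing over the two fixed vectors gives
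$$\|M\|^{2k}\leqslant\operatorname{tr}(MM^{\mathsf T})^k\leqslant q^{2s}\bigl((d-1)\sqrt q\bigr)^{(2k-2)s}.$$
Take $2k$-th roots and let $k\to\infty$. □

**PROOF (of Theorem 1.3(a)).** Choose $r$ with $2K\leqslant2^r<4K$, and let $f$ be the completion of
$$\Psi(x,y)=\mathbf 1_S(x,y)\,\chi(F(x,y))=\frac1q\sum_{b\in\mathbb F_q}\chi\bigl(F(x,y)+bG(x,y)\bigr).$$
Each input has $sm\leqslant n$ bits, and $f$ is computable in time polynomial in $n$. Lemmas 3.2 and 5.1 give $\operatorname{disc}^\times(f)\geqslant1/(12\sqrt{7s})\geqslant1/(32\sqrt s)$.

By Lemma 5.3 and the triangle inequality, $\|\Psi\|\leqslant(4K)^sq^{s/2}$. Lemmas 2.2 and 5.2 now give
$$\operatorname{disc}(f)\leqslant2(4K)^sq^{1-s/2}\leqslant2(4K)^s2^{s/2}\cdot q\,2^{-n/2}\leqslant q^22^{-n/2}\leqslant2^{-n/2+2n/s},$$
where the third step uses (5.1). □

### 5.3. The full range.

For larger $s$, we use Section 4 with a Parvaresh–Vardy code evaluated at few points of a large field.

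**LEMMA 5.4.** *There is an integer constant $t_0$ such that for every integer $t$ with $\max\{t_0,\log n\}\leqslant t\leqslant n$, some explicit map $C$ as in Definition 4.1 has $L\leqslant n/\sqrt t$ and list size $t^{O(1)}$.*

**PROOF (adapted from Guruswami *et al.* 2009).** Put
$$k=\lceil2n/t\rceil,\qquad r=\lceil(c+1)\log t\rceil,\qquad m=rt,\qquad L=4rk/\eta.$$
If $t_0$ is large enough, then $L\leqslant n/\sqrt t\leqslant2^t$ and $2^r>4m^c/\eta^2$.

Let $\mathbb F=\mathbb F_{2^t}$. Fix distinct $a_1,\dots,a_L\in\mathbb F$ and an irreducible $I\in\mathbb F[W]$ of degree $k$. View $u\in\{0,1\}^{2n}$ as a polynomial of degree less than $k$, and let $u_j=u^{2^j}\bmod I$. Define
$$C_i(u)=(u_0(a_i),\dots,u_{r-1}(a_i)).$$

Let $T_1,\dots,T_L$ have size at most $m^c/\eta$, so that $\sum_i|T_i|<rk2^r$. By linear algebra, some nonzero polynomial $Q(W,Z_0,\dots,Z_{r-1})$ vanishes on every $\{a_i\}\times T_i$, has degree less than $rk$ in $W$, and is multilinear in the $Z_j$. Since $k\geqslant2$, the polynomial $I$ has no root in $\mathbb F$. We may therefore divide out powers of $I$ and assume that $I\nmid Q$.

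Suppose that $C_i(u)\in T_i$ for at least $\eta L/2=2rk$ indices. The polynomial $Q(W,u_0(W),\dots,u_{r-1}(W))$ has degree less than $2rk$, so it is zero. Reducing modulo $I$, we find that $u$ is a root of
$$Q(W,Z,Z^2,\dots,Z^{2^{r-1}})\bmod I.$$
This is a nonzero polynomial in $Z$ of degree less than $2^r$ over the field $\mathbb F[W]/(I)$. Hence there are fewer than $2^r=t^{O(1)}$ such $u$. □

**PROOF (of Theorem 1.3(b)).** If $s\leqslant(\log n)^{1/17}$, use part (a). Otherwise put $t=\max\{t_0,s^{17}\}$, so that $\log n\leqslant t\leqslant s^{O(1)}$. If $t>n$, then $n=s^{O(1)}$ and Theorem 1.1 suffices.

If $t\leqslant n$, take $f_C$ for the code of Lemma 5.4. Then $L\leqslant n/s$, a column index has at most $8n$ bits, and the list size is $s^{O(1)}$. Lemmas 4.2 and 4.3 complete the proof. □

## 6. Discrepancy of halfspace matrices

Theorem 1.5 is the conjunction of the two lemmas below. The first uses a distribution on pairs next to the threshold, as do Goldmann, Håstad & Razborov (1992), but with independent random weights.

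**LEMMA 6.1 (Upper bound).** $\operatorname{disc}(\mathrm{HS}_n)=O(\sqrt n\,2^{-n/3})$.

**PROOF.** Take $x\in\{0,1\}^n$ and $M=2^{\lceil n/3\rceil}$. Index the columns by $w\in\{1,\dots,M\}^n$ and $\theta\in\{-1,\dots,nM\}$. The matrix
$$\Psi(x,(w,\theta))=\mathbf 1[\langle w,x\rangle=\theta+1]-\mathbf 1[\langle w,x\rangle=\theta]$$
agrees on its support with the halfspace $\operatorname{sign}(\langle w,x\rangle-\theta-\frac12)$. The support has size $2^{n+1}M^n$.

For uniform $w$ and $\Delta=\langle w,x-x'\rangle$,
$$M^{-n}(\Psi\Psi^{\mathsf T})_{x,x'}=2\,\mathbf P[\Delta=0]-\mathbf P[|\Delta|=1]=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{it}|^2\,\mathbf E[e^{it\Delta}]\,dt.$$
This equals $2$ for $x=x'$, and is at most $2/M$ in absolute value otherwise.

Let $\varphi(t)=\mathbf E[e^{itw_1}]$. Then $|1-e^{it}||\varphi(t)|\leqslant2/M$, and the mean of $|\varphi|^2$ on $[-\pi,\pi]$ is $1/M$. If $x$ and $x'$ differ in at least four places, then $|\mathbf E[e^{it\Delta}]|\leqslant|\varphi(t)|^4$, and the entry is at most $4/M^3$ in absolute value. Taking row sums,
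$$M^{-n}\|\Psi\|^2\leqslant2+2n^3/M+4\cdot2^n/M^3=O(1).$$
Lemma 2.2 gives discrepancy $O(\sqrt{nM/2^n})=O(\sqrt n\,2^{-n/3})$. □

**LEMMA 6.2 (Lower bound).** $\operatorname{disc}(\mathrm{HS}_n)\geqslant n^{-O(1)}(1+\sqrt2)^{-n/3}$.

**PROOF.** For a function $F$ on $\{-1,1\}^n$ with Fourier coefficients $\hat F(T)$, define a norm by
$$\|F\|_*^2=(n+1)\sum_{T\subseteq[n]}\binom n{|T|}|\hat F(T)|^2.$$
Let $\mathbf v_x$ be the unit vector with coordinates $\prod_{j\in T}x_j\big/\sqrt{(n+1)\binom n{|T|}}$. A real function $F$ can be written as $F(x)=\langle\mathbf u,\mathbf v_x\rangle$ with $\|\mathbf u\|_2=\|F\|_*$. So if each halfspace $h$ admits a real $F$ with $hF\geqslant1$ and $\|F\|_*\leqslant\Gamma$, then $\operatorname{mc}(\mathrm{HS}_n)\leqslant\Gamma$. By (1.2), it suffices to achieve $\Gamma=n^{O(1)}(1+\sqrt2)^{n/3}$.

Write $h=\operatorname{sign}\ell$, where $\ell(x)=w_0+\sum_jw_jx_j$ has integer coefficients and $1\leqslant|\ell(x)|\leqslant W=2^{O(n\log n)}$ (Muroga 1971). For a uniform point $x'$ and an independent uniform sign $\sigma$, put
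$$g(x)=\mathbf E\,\operatorname{sign}\bigl(\ell(x)+\sigma\ell(x')\bigr),$$
where $\operatorname{sign}0=0$. Averaging over $\sigma$ shows that
$$h(x)g(x)\geqslant\tfrac12\,\mathbf P\bigl[|\ell(x')|\leqslant|\ell(x)|\bigr].\tag{6.1}$$

We next bound $\|g\|_*$. On the integers $|z|\leqslant2W$, the sign function is a difference of indicators of two intervals. Its Fourier expansion modulo $4W+1$ therefore has the form $\operatorname{sign}z=\sum_ta_te^{itz}$ with $\sum_t|a_t|=O(\log(2W))$. Hence
$$g(x)=\sum_ta_t\,\mathbf E[\cos t\ell(x')]\,e^{it\ell(x)}.$$
Fix $t$ and let $\alpha=\frac1n\sum_{j=1}^n\sin^2(tw_j)$. By the AM–GM inequality,
$$|\mathbf E[\cos t\ell(x')]|\leqslant\prod_{j=1}^n|\cos tw_j|\leqslant(1-\alpha)^{n/2}.$$
For every $\rho>0$, we have $\binom nk\leqslant(1+\rho)^n\rho^{-k}$, and therefore
$$\frac{\|e^{it\ell}\|_*^2}{n+1}\leqslant(1+\rho)^n\prod_{j=1}^n\Bigl(\cos^2tw_j+\frac{\sin^2tw_j}\rho\Bigr)\leqslant\Bigl((1+\rho)\Bigl(1-\alpha+\frac\alpha\rho\Bigr)\Bigr)^n.$$
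The infimum of the right side over $\rho$ is $(\sqrt\alpha+\sqrt{1-\alpha})^{2n}$. Put $\kappa=(1+\sqrt2)/2$. Since $\sqrt{1-\alpha}\,(\sqrt\alpha+\sqrt{1-\alpha})\leqslant\kappa$ for all $\alpha\in[0,1]$, we conclude that $\|g\|_*\leqslant n^{O(1)}\kappa^n$.

Finally, let $p=(\kappa^2/2)^{n/3}$ and $Z=\{x:h(x)g(x)<p\}$. If $Z$ is nonempty, apply (6.1) to the point of $Z$ with the largest $|\ell|$. This shows that $Z$ has density at most $2p$. The function $F=g/p+h\mathbf 1_Z$ satisfies $hF\geqslant1$ everywhere. By Parseval's identity,
$$\|F\|_*\leqslant n^{O(1)}\kappa^n/p+\sqrt{(n+1)2^n\cdot2p}=n^{O(1)}(2\kappa)^{n/3}.\qquad\square$$
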